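\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\eps}{\varepsilon}

\title{The Cost of Killing at Every Fork\\ in Large-scale Straggler Replication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scheduler that replicates a slow task can keep the copies already running, or kill them and start afresh. Killing at every fork is the simpler design, but it forbids old and new copies from overlapping. We determine what this restriction costs for large jobs with i.i.d.\ execution times of known distribution, in the worst case over all distributions and all adaptive competing policies. If the expected latency may exceed the competitor's by a factor $1+\eps$, the worst-case factor in expected computing cost is $\ln(1/\eps)+O(1)$ as the number of tasks tends to infinity. If the same allowance applies to a fixed percentile of the latency, the factor is $(1+o(1))/(2\eps)$ as $\eps\to0$. Both upper bounds are achieved by drawing one random timetable of restarts in advance and using it for all tasks. The lower bounds hold for every adaptive policy that kills at each fork, even when execution times take only two values.
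\end{abstract}

\section{Introduction}

A parallel job ends only when its last task does, so schedulers launch extra copies of tasks that are running late. Wang, Joshi and Wornell~\cite{wjw} analyzed the resulting trade-off between latency and computing cost for policies that replicate, or \emph{fork}, once. One of their design questions is whether the original copy should be killed at the fork or kept.

When a policy may fork many times, always killing has a clear appeal. The execution of a task becomes a sequence of independent rounds, each described by a number of copies and a duration. A general policy, in contrast, may run copies of many different ages side by side, and may use the progress of the other tasks to decide which of them to stop.

In this work we ask how much more a scheduler that always kills must spend in order to keep up with an unrestricted one. For large jobs we answer this question sharply, without any assumption on the shape of the execution time distribution.

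\subsection{Related prior work}

The closest result is \cite[Lemma 1]{wjw}. It compares killing and keeping at a single fork, with the same forking point and the same number of copies. It applies when the residual execution time and a fresh one are stochastically ordered, and it identifies the better action but not the size of the gap. Replication under two-point distributions is studied in~\cite{wjw14}. Akta\c{s}, Peng and Soljanin~\cite{aps,as} analyze relaunch and redundancy for specific distributions. Badita, Parag and Aggarwal~\cite{bpa} compute the latency and cost of multi-fork policies that keep their copies, for shifted exponential execution times.

Restarts are also a classical tool for Las Vegas algorithms. Luby, Sinclair and Zuckerman~\cite{lsz} show that restarting after a fixed time is optimal on one processor. Luby and Ertel~\cite{le} give near-optimal restart strategies for one task on a given number of processors. In random search, Meyer and Rieger~\cite{mr} compare launching additional searchers with resetting a single one. These works concern one task, whereas a large job must make every one of its tasks very unlikely to be late. To our knowledge, the worst-case loss from killing at every fork has not been determined in this setting.

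Our passage from many tasks to one uses a multiplicative payoff. This idea is borrowed from direct product theorems for decision trees~\cite{nrs,drucker}, and we prove the version that we need.

\subsection{Our contributions}

We compare policies that kill at every fork with arbitrary adaptive policies, allowing the former $1+\eps$ times the latency. For expected latency, we show that the worst-case cost ratio for large jobs is $\ln(1/\eps)+O(1)$. Thus no constant factor in cost buys equal latency, but the latency penalty falls exponentially with the budget. For any fixed percentile of the latency, the ratio is asymptotic to $1/(2\eps)$. The worst-case value of keeping old copies therefore depends strongly on which latency metric is used.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:analysis} states the upper bounds and the matching examples. Section~\ref{sec:construction} gives the algorithm that turns overlapping copies into rounds, and Section~\ref{sec:conclusion} discusses implications and open questions. The proofs are in Appendix~\ref{sec:appendix}.

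\section{Problem Formulation}
\label{sec:model}

\subsection{Notation}

The execution time $X$ has distribution function $F$ and tail $\bar F=1-F$. We write $x^+=\max(x,0)$. For $0<\alpha<1$, the $\alpha$-quantile of a random variable $T$ is
\[
Q_\alpha(T)=\inf\{t:\Pr(T\le t)\ge\alpha\}.
\]

\subsection{System Model}

We use the model of~\cite{wjw}. A job has $n$ tasks, and as many machines are available as the scheduler requests. Every copy of every task has an independent execution time with distribution $F$. We assume only that $0<X<\infty$ almost surely. The scheduler knows $F$ and observes completions immediately, but it does not see the progress of a running copy. A task finishes when one of its copies does, and its other copies then stop.

\subsection{Scheduling Policy}

A \emph{policy} launches and kills copies on the basis of the clock, the past completions of all tasks, and its own random choices. On every history it launches finitely many copies in bounded time. Completions at a given instant are processed before decisions made at that instant.

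\begin{defn}[Restart policy]
A policy is a \emph{restart policy} if, whenever it launches or kills copies of a task, it kills all the previously launched copies of that task.
\end{defn}

Under a restart policy, each task passes through \emph{rounds} that occupy disjoint time intervals. A round $(r,\tau)$ runs $r$ fresh copies for time $\tau$, or until the task finishes. The rounds may be chosen adaptively and may differ between tasks. The policy $\pi_{\mathrm{kill}}(p,r)$ of~\cite{wjw} is a restart policy with two rounds. Our upper bounds use only the following special case.

\begin{defn}[Timetable policy]
A \emph{timetable} is a sequence of rounds executed back to back. A \emph{timetable policy} draws one timetable at random at time $0$ and applies it to every task until that task finishes.
\end{defn}

\subsection{Performance Metrics}

Let $T_i$ be the finishing time of task $i$, and let $C_i$ be the total running time of its copies. The latency and cost of the job are
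\[
T=\max_{1\le i\le n}T_i,\qquad C=\frac1n\sum_{i=1}^n C_i .
\]
We write $T,C$ for the metrics of an arbitrary policy $\pi$, and $T',C'$ for those of a restart policy $\pi'$.

\begin{defn}[Price of restarting]
For $\eps\ge0$, let
\[
R_n(\eps)=\sup_{F,\,\pi}\ \inf\left\{\frac{\E{C'}}{\E{C}}:\ \pi'\text{ a restart policy with }\E{T'}\le(1+\eps)\E{T}\right\},
\]
where $\pi$ ranges over policies with finite $\E{T}$ and $\E{C}$. Define $R_n^{\alpha}(\eps)$ in the same way, with $Q_\alpha(T)$ and $Q_\alpha(T')$ in place of $\E{T}$ and $\E{T'}$.
\end{defn}

\section{Restart policy analysis}
\label{sec:analysis}

\subsection{Performance characterization}

\begin{thm}[Expected latency]
\label{thm:mean}
There is an absolute constant $A$ with the following property. Let $0<\eps\le1/2$ and $n\ge A\ln^6(1/\eps)$. For every $F$ and every policy with finite $\E{T}$ and $\E{C}$, there is a timetable policy with
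\[
\E{T'}\le(1+\eps)\E{T},\qquad
\E{C'}\le\left(\ln\frac1\eps+A+A\,\frac{\ln(1/\eps)}{\ln n}\right)\E{C}.
\]
\end{thm}

\begin{thm}[Percentile latency]
\label{thm:quantile}
For each $\alpha\in(0,1)$ there is a constant $A_\alpha$ with the following property. Let $0<\eps\le1/10$, and let $n$ be sufficiently large in terms of $\alpha$ and $\eps$ only. For every $F$ and every policy with finite $Q_\alpha(T)$ and $\E{C}$, there is a timetable policy with
\[
Q_\alpha(T')\le(1+\eps)Q_\alpha(T),\qquad
\E{C'}\le\left(\frac1{2\eps}+A_\alpha\sqrt{\frac{\ln(1/\eps)}{\eps}}\right)\E{C}.
\]
\end{thm}

In both theorems $F$ may depend on $n$. It need not have a density or a finite mean, or belong to an extreme value domain of attraction.

\subsection{Restart policies with two-point execution time distributions}

We next show that both bounds are tight, even if the restart policy is fully adaptive.

\subsubsection{A rarely fast execution time}

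Let $L=\lfloor 1/(\eps\ln(1/\eps))\rfloor$, and let
\begin{equation}
\label{eq:twopoint}
\Pr(X=1)=q=L^{-1/2},\qquad \Pr(X=L)=1-q .
\end{equation}
Consider the policy that launches one original copy of each task at time $0$ and keeps it. At each of the times $0,1,\dots,L-1$, it also launches $\lceil L^{1/4}\rceil$ backups of every unfinished task, and kills them one time unit later. The original guarantees $T\le L$. The backups usually finish the task long before that, at an expected cost of about $1/q$.

\begin{thm}
\label{thm:meanlower}
For the distribution \eqref{eq:twopoint} and the policy above, every sequence of restart policies with $\E{T'}\le(1+\eps)\E{T}$ satisfies
\[
\liminf_{n\to\infty}\frac{\E{C'}}{\E{C}}\ge\ln\frac1\eps-1-o(1),
\]
where the term $o(1)$ depends only on $\eps$ and tends to zero with it.
\end{thm}

The reason is that a restart policy must usually begin a round of length $L$ almost at once. If this round has few copies, it tends to run to the end. If it has enough copies to make that rare, it pays a logarithmic factor in its first time unit.

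\subsubsection{Two equally likely execution times}

\begin{thm}
\label{thm:quantilelower}
For all $\alpha,\eps\in(0,1)$,
\[
\liminf_{n\to\infty}R_n^\alpha(\eps)\ge\frac{1+\eps}{2\eps}.
\]
This holds even if $X$ is uniform on $\{1,2\}$ and the competing policy forks at most once after time $0$ and keeps all its copies.
\end{thm}

Here the competitor launches a small group of copies at time $0$ and a large group just before time $1$. The small group usually finishes the task at time $1$, so the large group runs only briefly. A restart policy with a deadline below $2$ has time for only one of the two groups.

The four theorems together give our main result.

\begin{coro}
\label{coro:main}
Fix $\alpha\in(0,1)$. As $\eps\to0$,
\[
\limsup_{n\to\infty}R_n(\eps)=\ln\frac1\eps+O(1),
\qquad
\limsup_{n\to\infty}R_n^\alpha(\eps)=\frac{1+o(1)}{2\eps},
\]
and the same holds with $\liminf$ in place of $\limsup$. In particular, $R_n(0)\to\infty$.
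\end{coro}

\begin{rem}[The timetable must be random]
\label{rem:random}
If only deterministic timetables are allowed, the lower bound $(1+\eps)/(2\eps)$ also holds for expected latency. We prove this together with Theorem~\ref{thm:quantilelower}.
\end{rem}

\section{Constructing the timetable}
\label{sec:construction}

The construction has three steps. We extract a fixed plan for one task from the given policy, convert it into two candidate timetables, and choose between them according to the latency metric.

\subsection{From a job to a single task}

A \emph{schedule} $\sigma$ for one task is a deterministic list of launch times $s_j$ and timeouts $\tau_j$. If the task is unfinished at time $t$, the time spent so far by copy $j$ and by all copies together are
\[
a_j(t)=\min\{(t-s_j)^+,\tau_j\},\qquad w(t)=\sum_j a_j(t).
\]
The finishing time $T_\sigma$, which may be infinite, has tail $S(t)=\prod_j\bar F(a_j(t))$. The total running time is $C_\sigma=w(T_\sigma)$. The \emph{cost} of $\sigma$ is
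\begin{equation}
\label{eq:cost}
\E{C_\sigma}=\int_0^\infty S(t)\,dw(t)=\sum_j\int_{s_j}^{s_j+\tau_j}S(t)\,dt .
\end{equation}
The schedule \emph{ends by} $D$ if it is finite and $s_j+\tau_j\le D$ for all $j$. Its \emph{failure probability} is then $S(D)$. A \emph{restart schedule} is a schedule that consists of rounds in disjoint time intervals. A finite timetable is an example.

\begin{lem}[Single-task schedule]
\label{lem:reduce}
Run any policy on $n$ tasks. Let $G$ be an event of probability at least $s>0$ on which $T\le D$, and suppose $\E{C\mid G}<\infty$. For every $\gamma\in(0,1]$ there is a schedule that ends by $D$ and has
\[
\text{cost}\le(1+\gamma)^2\,\E{C\mid G},\qquad
\text{failure probability}\le\frac{4(1+\ln(1/s))}{\gamma^2n}.
\]
If the policy is a restart policy, the schedule can be taken to be a restart schedule.
\end{lem}

\subsection{From overlapping copies to rounds}

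For the rest of this section, fix a schedule $\sigma$ with $J$ copies that ends by $D$, has cost at most $c$, and has failure probability at most $f$, where $0<f\le1/e$. Put $\Lambda_0=\ln(1/f)$ and define
\[
h(a)=\min\{-\ln\bar F(a),\Lambda_0\},\qquad
\Lambda(t)=\sum_jh(a_j(t)),\qquad
t_x=\min\{t:\Lambda(t)\ge x\}.
\]
A round $(r,a)$ fails with probability at most $e^{-rh(a)}$, and we call $rh(a)$ its \emph{hazard}. The function $\Lambda$ is nondecreasing and right-continuous, and $\Lambda(D)\ge\Lambda_0$. Hence $t_x\le D$ is well defined for $0<x\le\Lambda_0$. Before time $t_{\Lambda_0}$ no term of $\Lambda$ is truncated. Together with \eqref{eq:cost}, this gives
\begin{equation}
\label{eq:basic}
S(t)=e^{-\Lambda(t)}\quad(t<t_{\Lambda_0}),\qquad\qquad w(t_x)\le e^xc\quad(0<x\le\Lambda_0).
\end{equation}

The construction has parameters
\[
0<\lambda'\le\lambda\le\Lambda_0,\qquad 0<\delta<1,\qquad 0<\eta\le1,\qquad M\ge1+\eta,\qquad Y>0 .
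\]
We write $W=w(t_\lambda)$, $\beta=w(t_{\lambda'})/\lambda'$ and $M'=(1+\eta)^2M$.

Algorithm~\ref{alg:chain} works backward in time. At time $u$ it selects one copy of $\sigma$, and replicates it enough to supply hazard $M\Lambda(u)$ in a single round. It then moves back to the time at which that copy had run for a fraction $\delta$ of its current age. This stretches time by at most $1/(1-\delta)$. It also lets us charge the round to that first fraction, which $\sigma$ has paid for.

\begin{algorithm}[ht]
\caption{Backward selection of rounds}
\label{alg:chain}
\begin{algorithmic}
\State $u\gets t_{\Lambda_0}$; \ \textit{tail} $\gets$ the empty timetable
\Loop
\State For each $j$, set $v_j\gets s_j+\delta a_j(u)$ and $\omega_j\gets a_j(t_\lambda)/W+\eta\delta\,a_j(u)S(v_j)/c$
\State Call $j$ \emph{eligible} if $h(a_j(u))\ge \eta\Lambda(u)/((1+\eta)J)$
\State Choose an eligible $j$ that minimizes $\omega_j/h(a_j(u))$
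\State $a\gets a_j(u)$; \ $\rho\gets M\Lambda(u)/h(a)$
\If{$v_j<t_\lambda$}
\State \Return $u$, $\rho$, $a$ and \textit{tail}
\EndIf
\State Put the round $(\lceil\rho\rceil,a)$ at the front of \textit{tail}; \ $u\gets v_j$
\EndLoop
\end{algorithmic}
\end{algorithm}

The charging loses a factor $1/\delta$. To offset it, we begin with a \emph{burst} of copies of total hazard at least $Y$, so that later rounds are rarely reached. The burst can run before the returned round $(\lceil\rho\rceil,a)$, which takes extra time. Alternatively, the two can be merged, which takes extra cost.

\begin{lem}[Two candidate timetables]
\label{lem:two}
Put
\[
B=Y\beta+W,\qquad Z=\frac{2M'e^{-Y}}{\delta}\left(W+\frac{c}{\eta^2\lambda}\right).
\]
There are positive numbers $\tau,\mu,\rho$ and a real number $\Delta$ satisfying
\begin{equation}
\label{eq:relations}
\Delta\le\mu\le\tau\le W,\qquad \tau/h(\tau)\le\beta,\qquad 2\mu\le D+\Delta,\qquad \rho\Delta\le M'W,
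\end{equation}
and two finite timetables, each with failure probability at most $f^M$, that obey the following bounds:
\[
\begin{array}{l|l|l}
&\text{length at most}&\text{cost at most}\\ \hline
\text{serial}&D/(1-\delta)+\Delta&B+Z\\
\text{merged}&D/(1-\delta)+\Delta-\mu&B\,(1+e^{-Y}D/\tau)+\rho\mu+W+Z .
\end{array}
\]
\end{lem}

\subsection{Timetable selection}

The term that can be large is $\rho\mu$, because \eqref{eq:relations} controls only $\rho\Delta$. When expected length is the constraint, it is enough to merge with probability $\Delta^+/\mu$. This replaces $\rho\mu$ by $\rho\Delta^+$, and the burst becomes the main cost.

\begin{lem}[Expected length]
\label{lem:mean}
For $0<\eps\le1$ and $M\ge2$, there is a random finite timetable with expected length at most $(1+2\eps)D$ and expected cost at most
\[
\left(\ln\frac1\eps+80M\right)\frac{c}{1-f}.
\]
Every realization has failure probability at most $f^M$.
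\end{lem}

Under a deadline, we merge whenever $\Delta$ exceeds about $\eps D$. The ratio $\mu/\Delta$ is then at most about $1/(2\eps)$.

\begin{lem}[Fixed length]
\label{lem:deadline}
Let $0<\eps\le1/10$ and $\eta=\sqrt{\eps\ln(1/\eps)}$. There is a finite timetable with length at most $(1+\eps)D$, failure probability at most $f^{1+\eta}$, and cost at most $(1+O(\eta))\,c/(2\eps)$. The implied constant is absolute.
\end{lem}

\section{Concluding remarks}
\label{sec:conclusion}

\subsection{Main Implications}

For a large job, any adaptive replication policy can be approximated by a timetable of restarts that is drawn in advance and shared by all tasks. Given $b$ times the competitor's budget, with $b$ large, the worst-case relative loss in expected latency is $\Theta(e^{-b})$. The loss in a fixed percentile is asymptotic to $1/(2b)$. Adaptive restarts cannot improve either rate. In the worst case, the ability to keep old copies is therefore worth much more under a percentile target than under a target for the mean.

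\subsection{Future Directions}

We have not optimized the additive constant in Theorem~\ref{thm:mean}. Its true value is open, as is the latency loss at exactly equal cost. Our sharp results take $n\to\infty$ first, and they do not determine the price for a fixed small job. The construction also uses $F$, and it would be useful to know how many trace samples suffice in its place.

\appendix
\section{Appendix}
\label{sec:appendix}

\subsection{A Product Inequality}

Fix $\theta,D>0$. Give task $i$ the payoff $g_i=e^{-\theta C_i}\mathbf 1\{T_i\le D\}$, and define $g_\sigma$ likewise for a schedule. Let $\mathcal S$ be either the class of all schedules or the class of restart schedules, and put $g^*=\sup_{\sigma\in\mathcal S}\E{g_\sigma}$.

\begin{lem}
\label{lem:product}
Every policy of the corresponding class satisfies $\E{\prod_{i=1}^ng_i}\le(g^*)^n$.
\end{lem}

\begin{proof}
For $\sigma\in\mathcal S$, let $V(\sigma,t)$ be the supremum of $\E{g_{\sigma'};\,T_{\sigma'}>t}$ over those $\sigma'\in\mathcal S$ that make the same decisions as $\sigma$ during $[0,t)$. Since $X>0$, we have $V(\sigma,0)=g^*$. Schedules that agree during $[0,u)$ have the same finishing time and payoff whenever the task finishes by time $u$. Hence, for $t<u$,
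\begin{equation}
\label{eq:value}
V(\sigma,u)\le V(\sigma,t)-\E{g_\sigma;\,t<T_\sigma\le u}.
\end{equation}

We prove the following claim by induction on $k$. If a policy for $k$ tasks follows $\sigma_1,\dots,\sigma_k$ during $[0,t)$ as long as no task has finished, then
\begin{equation}
\label{eq:induct}
\E{\prod_{i=1}^kg_i;\ \text{all }T_i>t}\le\prod_{i=1}^kV(\sigma_i,t).
\end{equation}
The lemma is the case $k=n$, $t=0$. The case $k=0$ is trivial.

Condition on the random choices of the policy. We may then take $\sigma_i$ to be the whole schedule that task $i$ receives if no task ever finishes, since this does not change $V(\sigma_i,t)$. Let $U_i$ be the finishing time of task $i$ under $\sigma_i$. The $U_i$ are independent, and the first completion under the policy occurs at $\min_iU_i$.

Define a measure $\nu_i$ on $(t,\infty]$ as follows. On Borel sets $H\subset(t,\infty)$, put $\nu_i(H)=\E{g_{\sigma_i};\,U_i\in H}$. Add an atom at $\infty$ so that the total mass is $V(\sigma_i,t)$. This atom is nonnegative by the definition of $V$. By \eqref{eq:value}, we have $V(\sigma_i,u)\le\nu_i((u,\infty])$.

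Fix a nonempty set $I$ of tasks, and fix their execution times so that $U_i=u\in(t,\infty)$ for all $i\in I$. On the event that $U_i>u$ for all $i\notin I$, the tasks in $I$ receive the payoffs $g_{\sigma_i}$. The remaining tasks are run by a policy that follows their schedules $\sigma_i$ during $[0,u)$. By induction,
\[
\E{\prod_{i\notin I}g_i;\ U_i>u\text{ for all }i\notin I}\le\prod_{i\notin I}\nu_i((u,\infty]).
\]
Multiply by $\prod_{i\in I}g_{\sigma_i}$ and integrate over the execution times of the tasks in $I$. The result is the $(\nu_1\otimes\dots\otimes\nu_k)$-measure of the set of vectors whose minimum is finite and is attained exactly on $I$. These sets are disjoint for different $I$, so their measures sum to at most $\prod_iV(\sigma_i,t)$. This proves \eqref{eq:induct}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Put $c_G=\E{C\mid G}>0$, $\ell=1+\ln(1/s)$ and $\theta=\ell/(\gamma nc_G)$. By Lemma~\ref{lem:product} and Jensen's inequality,
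\[
(g^*)^n\ge\E{e^{-\theta nC};\,G}\ge s\,e^{-\theta nc_G}>e^{-(1+\gamma)\theta nc_G}.
\]
Hence some $\sigma\in\mathcal S$ has $\E{1-g_\sigma}\le(1+\gamma)\theta c_G$. Stop this schedule at time $D$, or when $w(t)$ reaches $\gamma/\theta$, whichever comes first. The stopped schedule $\hat\sigma$ belongs to $\mathcal S$ and ends by $D$.

For $0\le z\le\gamma$ we have $z\le(1+\gamma)(1-e^{-z})$. Since $\theta C_{\hat\sigma}\le\min(\gamma,\theta C_\sigma)$, it follows that $\theta C_{\hat\sigma}\le(1+\gamma)(1-g_\sigma)$. Taking expectations gives the cost bound.

If $\hat\sigma$ fails, then $T_\sigma>D$ or $\theta C_\sigma\ge\gamma$. In either case $1-g_\sigma\ge\gamma/(1+\gamma)$. By Markov's inequality, the failure probability is at most $(1+\gamma)^2\theta c_G/\gamma\le4\ell/(\gamma^2n)$.
\end{proof}

\subsection{Proofs for the Timetable Construction}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
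\emph{One iteration.} Throughout Algorithm~\ref{alg:chain} we have $t_\lambda\le u\le t_{\Lambda_0}$. Since $S$ is nonincreasing,
\[
\delta a_j(u)S(v_j)\le\int_{s_j}^{s_j+\tau_j}S(t)\,dt .
\]
By \eqref{eq:cost}, it follows that $\sum_j\omega_j\le1+\eta$. The eligible copies contribute at least $\Lambda(u)/(1+\eta)$ to $\Lambda(u)$. The chosen copy therefore satisfies $\omega_j/h(a)\le(1+\eta)^2/\Lambda(u)$. As $h(a)\le\Lambda(u)$, we obtain
\begin{equation}
\label{eq:choice}
\rho\,\omega_j\le M',\qquad \rho\ge1 .
\end{equation}
Also $s_j+a\le u$, so $v_j\le u-(1-\delta)a$. Eligibility gives $h(a)\ge\eta\lambda/((1+\eta)J)$, while $h(x)\to0$ as $x\downarrow0$. Thus $a$ is bounded away from zero, and the algorithm terminates.

\emph{The tail.} List the values taken by $u$ in increasing order as $u_1<\dots<u_N=t_{\Lambda_0}$. For $k\ge2$, the round chosen at $u_k$ has hazard at least $M\Lambda(u_k)$ and length at most $(u_k-u_{k-1})/(1-\delta)$. By \eqref{eq:choice} and \eqref{eq:basic}, its number of copies times its length is at most
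\[
\frac{2M'c}{\eta\delta}\,e^{\Lambda(u_{k-1})}.
\]
We will precede the tail by a \emph{head} of total hazard at least $Y+M\Lambda(u_1)$. The round chosen at $u_k$ is then reached with probability at most $\exp(-Y-M\sum_{i<k}\Lambda(u_i))$. Since $\Lambda(u_i)\ge\lambda$ and $M-1\ge\eta$, the tail costs at most
\begin{equation}
\label{eq:tail}
\frac{2M'c\,e^{-Y}}{\eta\delta}\sum_{k\ge2}e^{-(k-1)\eta\lambda}\le\frac{2M'c\,e^{-Y}}{\eta^2\delta\lambda}.
\end{equation}
The head and tail together have hazard at least $M\Lambda(u_N)\ge M\Lambda_0$, so they fail with probability at most $f^M$.

\emph{The returned round.} From now on, $u=u_1$, $\rho$ and $a$ are the returned values, and $j$ is the last chosen copy. We have $s_j+\delta a<t_\lambda\le u$ and $s_j+a\le u$. Therefore
\[
a_j(t_\lambda)=\min(a,t_\lambda-s_j)\ge\max(\delta a,\ t_\lambda+a-u).
\]
By \eqref{eq:choice},
\begin{equation}
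\label{eq:head}
\lceil\rho\rceil a\le 2M'W/\delta,\qquad \rho\,(t_\lambda+a-u)\le M'W .
\end{equation}

\emph{The burst.} The ages $a_i(t_{\lambda'})$ sum to $w(t_{\lambda'})$, and their $h$-values sum to at least $\lambda'$. One of these ages, say $\tau$, therefore has $h(\tau)>0$ and $\tau/h(\tau)\le\beta$. It also satisfies $\tau\le\min(t_\lambda,W)$. If $a<\tau$ and $a/h(a)<\tau/h(\tau)$, replace $\tau$ by $a$, which preserves these properties. Let $r=\lceil Y/h(\tau)\rceil$, so that $r\tau\le B$.

Put $\mu=\min(\tau,a)$ and $\Delta=\tau+a-u$. Since $\max(\tau,a)\le u\le D$, we have $\Delta\le\mu$ and $2\mu\le\tau+a\le D+\Delta$. Since $\tau\le t_\lambda$, \eqref{eq:head} gives $\rho\Delta\le M'W$. This proves \eqref{eq:relations}.

\emph{The serial timetable.} The head is $(r,\tau)$ followed by $(\lceil\rho\rceil,a)$. It has the required hazard and has length $u+\Delta$. By \eqref{eq:head}, it costs at most $B+2M'We^{-Y}/\delta$.

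\emph{The merged timetable.} The head is a single round of length $\max(\tau,a)=u+\Delta-\mu$.

If $a\ge\tau$, use $r+\lceil\rho\rceil$ copies. They have the required hazard because $h(a)\ge h(\tau)$. The round passes age $\tau$ with probability at most $e^{-Y}$, so it costs at most
\[
(r+\lceil\rho\rceil)(\tau+e^{-Y}a)\le B(1+e^{-Y}D/\tau)+\rho\mu+W+2M'We^{-Y}/\delta .
\]

If $a<\tau$, use $r+\lceil\rho h(a)/h(\tau)\rceil$ copies, which again have the required hazard. In this case $\tau/h(\tau)\le a/h(a)$, so the round costs at most $B+\rho a+\tau\le B+\rho\mu+W$.

For either head, adding the tail's cost \eqref{eq:tail} and its length, which is at most $(D-u)/(1-\delta)$, gives the stated bounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
Apply Lemma~\ref{lem:two} with $\eta=1$, $\delta=\eps/2$, $Y=\ln(2/\eps)$ and $\lambda=\max(\lambda',1)$, where $\lambda'$ is chosen below. Then $M'=4M$, $Z\le8M(W+c)$ and $1/(1-\delta)\le1+\eps$.

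If $\tau\le\eps D$, use the serial timetable. Its length is at most $(1+2\eps)D$, because $\Delta\le\tau$.

Otherwise put $p=\eps D/\tau<1$. Use the merged timetable with probability $\Delta^+/\mu$, and the serial one with the remaining probability. This mixture has expected length at most $(1+\eps)D$ and expected cost at most
\[
B(1+p/2)+4MW+W+Z .
\]
Independently, with probability $p$, put the round $(\lceil1/h(\tau)\rceil,\tau)$ in front. This adds $\eps D$ to the expected length. The extra round costs at most $\beta+W$ and succeeds with probability at least $1/2$. It therefore multiplies the expected cost of what follows by at most $1-p/2$, and $(1-p/2)(1+p/2)\le1$.

In both cases the expected cost is at most
\begin{equation}
\label{eq:meancost}
y\beta+KW+8Mc,\qquad\text{where } y=Y+1\text{ and } K=14M\ge12M+3 .
\end{equation}

It remains to choose $\lambda'$. Let $\phi(x)=x/(y+Kx)$, and let $U$ be exponential with mean one. By \eqref{eq:basic}, $t_{\min(U,\Lambda_0)}$ has the same distribution as $\min(T_\sigma,t_{\Lambda_0})$. Hence
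\begin{equation}
\label{eq:avg}
\E{w(t_{\min(U,\Lambda_0)})}\le c .
\end{equation}
Jensen's inequality for the probability density $xe^{-x}$ gives $\E{\phi(U)}\ge1/(y+2K)$. Since $\phi$ is concave and $\Lambda_0\ge1$,
\[
\E{\phi(U)-\phi(\min(U,\Lambda_0))}\le f\phi'(\Lambda_0)\le\frac{fy}{(y+K)^2}\le\frac{f}{y+2K}.
\]
Thus $\E{\phi(\min(U,\Lambda_0))}\ge(1-f)/(y+2K)$. Comparing with \eqref{eq:avg}, we find $\lambda'\in(0,\Lambda_0]$ such that
\[
y\beta+Kw(t_{\lambda'})=\frac{w(t_{\lambda'})}{\phi(\lambda')}\le\frac{(y+2K)c}{1-f}.
\]
Finally, $W\le w(t_{\lambda'})+w(t_1)\le w(t_{\lambda'})+ec$ by \eqref{eq:basic}. So \eqref{eq:meancost} is at most
\[
\bigl(y+(2+e)K+8M\bigr)\frac{c}{1-f}\le\left(\ln\frac1\eps+80M\right)\frac c{1-f}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:deadline}]
Note that $\sqrt\eps\le\eta\le1/2$. Apply Lemma~\ref{lem:two} with
\[
\lambda'=\lambda=\eta,\qquad M=1+\eta,\qquad \delta=\eta\eps/2,\qquad e^{-Y}=\delta\eta^3 .
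\]
Then $W\le e^\eta c$, $Z=O(c)$ and $1/(1-\delta)\le1+\eta\eps$. Also $Y=O(\ln(1/\eps))$, so $B=O(cY/\eta)=O(c\eta/\eps)$.

If $\Delta\le(1-\eta)\eps D$, the serial timetable has all the stated properties. Otherwise use the merged timetable, whose length is at most $(1+\eta\eps)D$. In this case $\tau\ge\Delta>(1-\eta)\eps D$, so $e^{-Y}D/\tau\le1$. Moreover, by \eqref{eq:relations},
\[
\rho\mu\le M'W\,\frac{D+\Delta}{2\Delta}\le(1+\eta)^3e^\eta c\left(\frac1{2(1-\eta)\eps}+\frac12\right)=(1+O(\eta))\frac c{2\eps}.
\]
The other terms in the cost are $O(c\eta/\eps)$.
\end{proof}

\subsection{Proofs of the Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
It suffices to obtain the latency factor $1+11\eps$, since replacing $\eps$ by $\eps/11$ only changes $A$. Put $m=\lceil1/\eps\rceil+1$ and $\ell=1+\ln m$. For large enough $A$, the assumption on $n$ gives $n\ge16\ell^6$.

Partition the outcomes of the given policy into events $G_1,\dots,G_m$ of probability $1/m$ each, in increasing order of $T$. Ties are broken with an independent uniform variable. For $i<m$, put $D_i=\E{T\mid G_{i+1}}$ and $c_i=\E{C\mid G_i}$. Then $T\le D_i$ almost surely on $G_i$. Since $m/(m-1)\le1+\eps$,
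\begin{equation}
\label{eq:bins}
\frac1{m-1}\sum_{i<m}D_i\le(1+\eps)\E{T},\qquad\frac1{m-1}\sum_{i<m}c_i\le(1+\eps)\E{C}.
\end{equation}

Apply Lemma~\ref{lem:reduce} to $G_i$ with $\gamma=1/\ell$. It gives a schedule that ends by $D_i$, costs at most $(1+1/\ell)^2c_i$, and fails with probability at most $4\ell^3/n\le n^{-1/2}$. Apply Lemma~\ref{lem:mean} to this schedule with
\[
f=n^{-1/2},\qquad M=2+\frac{2\ln m}{\ln n},\qquad\text{so that } f^M=\frac1{nm}.
\]

Our policy draws $i$ uniformly from $\{1,\dots,m-1\}$, draws the corresponding finite timetable, and repeats that timetable periodically. Conditionally on these draws, the expected number of passes needed to finish all tasks is at most
\[
1+\sum_{k\ge1}n(nm)^{-k}\le\frac m{m-1}\le1+\eps .
\]
The same bound holds for a single task. With \eqref{eq:bins}, we obtain
\begin{align*}
\E{T'}&\le(1+\eps)^2(1+2\eps)\E{T}\le(1+11\eps)\E{T},\\
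\E{C'}&\le\frac{(1+\eps)^2(1+1/\ell)^2}{1-f}\left(\ln\frac1\eps+80M\right)\E{C}.
\end{align*}
The fraction is $1+O(1/\ell)$, and $\ln(1/\eps)\le\ell$. The cost factor is therefore $\ln(1/\eps)+O(M)$ with an absolute implied constant, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quantile}]
Let $D=Q_\alpha(T)$ and $\eta=\sqrt{\eps\ln(1/\eps)}$. Apply Lemma~\ref{lem:reduce} with $G=\{T\le D\}$, $s=\alpha$ and $\gamma=\eta$. The resulting schedule has cost and failure probability at most
\[
c=\frac{(1+\eta)^2\,\E{C}}{\alpha},\qquad f=\frac{4(1+\ln(1/\alpha))}{\eta^2n}.
\]
Put $\alpha'=\min\{1,(1+\eta)\alpha\}>\alpha$. Take $n$ large enough that $f\le\eta/(1+\eta)$ and $\alpha'(1-nf^{1+\eta})\ge\alpha$. In particular, $f\le1/e$.

With probability $\alpha'$, repeat the timetable of Lemma~\ref{lem:deadline} periodically. Otherwise repeat the timetable of Lemma~\ref{lem:mean}, taken with $M=2$ and with $1$ in place of $\eps$. The latter costs $O(c)$.

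A union bound in the first case gives $\Pr(T'\le(1+\eps)D)\ge\alpha$. Repetition multiplies costs by at most $1/(1-f)\le1+\eta$. Hence
\[
\E{C'}\le\alpha'(1+O(\eta))\frac c{2\eps}+O(c)\le\left(\frac1{2\eps}+O\!\left(\frac\eta\eps+\frac1\alpha\right)\right)\E{C}.\qedhere
\]
\end{proof}

\subsection{Proofs of the Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:meanlower}]
Fix a small $\eps$, and put $k=\lceil L^{1/4}\rceil$. The competing policy has $T\le L$ and
\begin{equation}
\label{eq:benchmark}
\E{C}\le\frac{k+1}{1-(1-q)^k}=\frac{1+O(L^{-1/4})}{q}.
\end{equation}
We may restrict attention to a subsequence of $n$ along which $\E{C'}$ is bounded.

\emph{A long round is needed.} Consider a restart schedule that ends by $L+1$, costs at most $\bar c$, and has no round of length at least $L$. Rounds shorter than $1$ cannot succeed, and there are at most $L+1$ other rounds. If one of the latter is reached with probability $z$, it has at most $\bar c/z$ copies. The task is then still unfinished after it with probability at least $z(1-q)^{\bar c/z}$, which is positive and increasing in $z$. Iterating from $z=1$ bounds the failure probability below by a positive number that depends only on $L$ and $\bar c$.

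Now fix a small $\xi>0$. If $\Pr(T'\le L-\xi)$ stayed bounded away from zero along a subsequence, Lemma~\ref{lem:reduce} would give restart schedules that end by $L-\xi$, have bounded cost, and have failure probability tending to zero. We have just shown this to be impossible, so $\Pr(T'\le L-\xi)\to0$. Next,
\[
(1+\eps)L\ge\E{T'}\ge(L-\xi)\Pr(T'>L-\xi)+\Pr(T'>L+1-\xi).
\]
Thus the event $G=\{T'\le L+1-\xi\}$ satisfies $\liminf_n\Pr(G)\ge1-\eps L-\xi>0$.

Apply Lemma~\ref{lem:reduce} to $G$, with a fixed $\gamma$. For large $n$, the resulting restart schedule must contain a round of length at least $L$. Its other rounds are then shorter than $1$, so the long round is reached with certainty. The schedule therefore costs at least
\[
\Gamma=\min_{r\ge1}\ r\bigl(1+(L-1)(1-q)^r\bigr).
\]
It follows that $\E{C'}\ge\Pr(G)\,\Gamma/(1+\gamma)^2$. Letting $n\to\infty$ and then $\gamma,\xi\to0$, we obtain
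\begin{equation}
\label{eq:gamma}
\liminf_n\E{C'}\ge(1-\eps L)\,\Gamma .
\end{equation}

\emph{The cost of a long round.} Put $d=-\ln(1-q)$ and $\ell=\ln(L-1)$. Substituting $x=rd$ gives
\[
d\,\Gamma\ge\min_{x\ge d}\ \bigl(x+xe^{\ell-x}\bigr).
\]
On $[d,\ell/2]$, the unimodal function $xe^{\ell-x}$ is smallest at an endpoint. Both endpoint values are $\Omega(\sqrt L)$, which exceeds $\ell+\ln\ell$ for large $L$. For $x\ge\ell/2$,
\[
x+xe^{\ell-x}\ge x+\frac\ell2e^{\ell-x}\ge\ell+\ln\frac\ell2+1\ge\ell+\ln\ell .
\]
Hence $\Gamma\ge(\ell+\ln\ell)/d$.

By the choice of $L$, we have $\ell+\ln\ell=\ln(1/\eps)+o(1)$ and $\eps L\le1/\ln(1/\eps)$. Also $q/d=1-O(L^{-1/2})$. Combining \eqref{eq:benchmark} and \eqref{eq:gamma},
\[
\liminf_n\frac{\E{C'}}{\E{C}}\ge\left(1-\frac1{\ln(1/\eps)}\right)\left(\ln\frac1\eps+o(1)\right)\bigl(1-O(L^{-1/4})\bigr)=\ln\frac1\eps-1-o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quantilelower} and Remark~\ref{rem:random}]
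Let $X$ be uniform on $\{1,2\}$. Fix $\delta\in(2\eps/(1+\eps),1)$. Then we can also fix $D$ with $(1+\eps)(2-\delta)<D<2$.

Put $k=\lceil\sqrt{\log_2n}\,\rceil$ and $N=\lceil\log_2n\rceil$. Let $\pi_0$ launch $k$ copies of each task at time $0$ and $N$ more at time $1-\delta$, keeping all of them. Under $\pi_0$ we have $T\le2$, and
\[
\Pr(T>2-\delta)\le n2^{-N-k}\to0,\qquad
\E{C}\le2k+N(\delta+2^{-k})=(\delta+o(1))\log_2n .
\]

Now consider a restart schedule that ends by $D$ and fails with probability $O(1/n)$. At most one of its rounds has length at least $1$, and no other round can succeed. Such a round must therefore exist, is reached with certainty, and has at least $\log_2n-O(1)$ copies. So the schedule costs at least $\log_2n-O(1)$.

For the theorem, fix $\alpha'\in(\alpha,1)$. The competitor runs $\pi_0$ with probability $\alpha'$, and otherwise runs one copy of each task. For large $n$ it has $Q_\alpha(T)\le2-\delta$ and $\E{C}\le(\alpha'\delta+o(1))\log_2n$. A restart policy with $Q_\alpha(T')\le(1+\eps)Q_\alpha(T)$ has $\Pr(T'\le D)\ge\alpha$. Lemma~\ref{lem:reduce} and the preceding paragraph give
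\[
\E{C'}\ge\alpha(1+\gamma)^{-2}\bigl(\log_2n-O(1)\bigr)
\]
for every fixed $\gamma\in(0,1]$. Let $n\to\infty$, and then let $\gamma\downarrow0$, $\alpha'\downarrow\alpha$ and $\delta\downarrow2\eps/(1+\eps)$.

For the remark, take $\pi_0$ itself as the competitor, so that $\E{T}\le2-\delta+o(1)$. Suppose a deterministic timetable has $\E{T'}\le(1+\eps)\E{T}$. By Markov's inequality, $\Pr(T'\le D)$ is bounded away from zero for large $n$. Under such a timetable the tasks have i.i.d.\ finishing times, so each misses the deadline $D$ with probability $O(1/n)$. The cost is thus at least $\log_2n-O(1)$, and the cost ratio is at least $1/\delta-o(1)$. Letting $\delta\downarrow2\eps/(1+\eps)$ completes the proof.
\end{proof}

\end{document}
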